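\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,paralist,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rnd}{\mathrm{rnd}}

\title{Universal Linear Layers for Exact Min-Max-Plus Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many linear neurons a Min-Max-Plus Neural Network (MMP-NN) needs for exact computation. For all $d$ and $D$, we construct one fixed sequence of linear layers with $O(d^2\log(2d)\log(2dD))$ neurons and $O(d^5\log(2dD))$ multiplications, all of them signed binary shifts. By choosing only the min-plus and max-plus layers, one obtains on any bounded region every continuous piecewise linear function with slopes in $\{-D,\dots,D\}^d$ and rational constant terms, however many pieces it has. Conversely, an explicit function needs $d^2\log(2D)$ linear neurons up to a logarithm of this quantity, and in each fixed dimension $d\ge2$ the optimal number of multiplications is $\Theta(\log D)$. Without min-plus layers, $2^{\Omega(d^2\log(2D))}$ multiplications are necessary.
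\end{abstract}

\section{Introduction}

\subsection{Motivation}
Luo and Fan \cite{LF} introduced MMP-NNs in order to move the work of a neural network out of its linear layers and into layers which only take minima and maxima and add constants. They proved that a fixed linear layer with $2d$ neurons, followed by sufficiently large min-plus and max-plus layers, approximates every function with a given Lipschitz constant on a bounded region of $\R^d$.

This saving does not extend to exact computation. Every slope of such a network is a row of its linear layer, so the network cannot even approximate the gradient of a general target \cite{FM}. With one linear layer, a function with all the slopes $\{-D,\dots,D\}^d$ needs $(2D+1)^d$ rows. One may therefore ask whether the few multiplications of MMP-NNs are only a by-product of allowing an error.

We show that they are not. When linear and tropical layers alternate, a fixed linear part of size $\mathrm{poly}(d)\log(2D)$ is universal for exact computation. As in \cite{LF}, the resource under study is the linear part, and the tropical layers may be as large as the target requires.

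\subsection{Related work}

\subsubsection{Investigations of exact representation}
Continuous piecewise linear functions with integer slopes are the tropical rational functions, and also the functions computed by ReLU networks with integer weights \cite{ZNL}. Every continuous piecewise linear function is a maximum of minima of its affine pieces \cite{Ov}. This formula underlies general size bounds for ReLU networks such as \cite{CGR}, and it uses a linear neuron for each slope.

Our cost measure is a tropical relative of the nonscalar complexity of Paterson and Stockmeyer \cite{PS}. With only maxima and sums, the assignment and travelling salesman problems need exponentially many sums \cite{JS}. Hertrich and Stargalla \cite{HS} show that this persists when multiplication by positive constants is free.

\subsubsection{Investigations of point location}
An algorithm which may branch can locate a point among exponentially many hyperplanes by polynomially many linear queries, as shown by Meyer auf der Heide \cite{MadH} and Meiser \cite{Me}. For a set $H$ of hyperplanes with integer entries bounded by $D$, Kane, Lovett and Moran \cite{KLM} use $O(d\log(2dD)\log|H|)$ queries. These are the closest analogues of our upper bound. They do not imply it: a network is continuous at every node, and it pays for all of its neurons, whereas a decision tree pays for one path.

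Several of our tools are borrowed. Repeatedly rounding a vector and passing to a residual which keeps its short integer relations is the idea of Frank and Tardos \cite{FT}. Proposition~\ref{P:average} combines the Lov\'asz extension \cite{Lo} with slice functions \cite{Be}. Proposition~\ref{P:hats} is a variant of the sawtooth construction \cite{Te}, and the recursion in Proposition~\ref{P:schedule} is familiar from universal trees \cite{JL}. The counting techniques in Section~\ref{S:lower} follow \cite{Mu,BMM}.

\subsection{Our contributions}
Logarithms are to base $2$. Put $N=d^2\log(2D+1)$.
\begin{enumerate}[(i)]
\item We construct linear layers, depending only on $d$ and $D$, with $O(N\log^2(2d))$ neurons and $O(d^5\log(2dD))$ multiplications. On every bounded region they represent exactly all tropical rational functions with slope entries bounded by $D$ and rational constant terms (Theorem~\ref{T:main}).
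\item For $d\ge2$ and large $N$, we give an explicit function which needs $\Omega(N/\log N)$ linear neurons, even with real weights tailored to it. Hence the optimal number of linear neurons is $N$ up to powers of $\log N$ (Theorem~\ref{T:lower}(a)).
\item In the same range, some functions need $\Omega(N)$ multiplications, which is tight for fixed $d$. If the min-plus layers are removed, as in ReLU and maxout networks, some need $2^{\Omega(N)}$ (Theorem~\ref{T:lower}(b),(c)).
\item We deduce that a quantized ReLU network can be rewritten exactly with a number of multiplications logarithmic in its width. We also deduce that $O(d^5\log(2d/\epsilon))$ fixed multiplications suffice to approximate gradients within $\epsilon$ (Corollary~\ref{C:app}).
\end{enumerate}

\subsection{Organization of the paper}
Section~\ref{S:elements} defines the model and its cost. Section~\ref{S:blocks} provides four building blocks. Section~\ref{S:decomp} assembles them into a continuous algorithm which decomposes a real vector into dyadic vectors. Section~\ref{S:universal} proves the representation theorem, and Section~\ref{S:lower} proves the lower bounds.

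\section{Elements of Min-Max-Plus Computation}\label{S:elements}
We write $\|\cdot\|$ for the Euclidean norm, $\Pi_V$ for the orthogonal projection onto a subspace $V$, and $t_+=\max(t,0)$. All implied constants are absolute.

\subsection{Networks and their cost}
\begin{definition}
An \emph{MMP-NN} is a composition $\beta_K\circ\alpha_K\circ\lambda_K\circ\cdots\circ\beta_1\circ\alpha_1\circ\lambda_1$. Each $\lambda_k$ is linear, each coordinate of $\alpha_k$ has the form $\min_{j\in J}(c_j+y_j)$, and each coordinate of $\beta_k$ has the form $\max_{j\in J}(c_j+y_j)$, with $J\neq\emptyset$ and $c_j\in\R$. Following \cite{LF}, a network is of \emph{Type I} if it has no min-plus layers, and of \emph{Type II} if $\lambda_1$ is its only linear layer.

A \emph{linear neuron} is a row of some $\lambda_k$ which is neither zero nor a standard basis vector. A \emph{multiplication} is a nonzero entry of a linear neuron.
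\end{definition}

Thus copying a value costs nothing. Entries $\pm1$ of a linear neuron are counted, so the number of multiplications also bounds the number of additions of two variable quantities.

\subsection{Programs}
\begin{definition}
A \emph{program} starts with the \emph{signals} $0,x_1,\dots,x_d$. At any stage, a function is \emph{free} if it is obtained from the current signals by finitely many minima, maxima and additions of real constants. A step, called a \emph{neuron}, appends a signal $\sum_jc_jg_j$, where the $g_j$ are free and the $c_j$ are real \emph{coefficients}. Each term counts as one multiplication. The output is a function which is free after the last step.
\end{definition}

When working on a region $X$, we identify functions which agree on $X$.

\begin{proposition}\label{P:program}
MMP-NNs and programs can be converted into each other without increasing either cost. The linear layers obtained from a program depend only on its lists of coefficients.
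\end{proposition}
\begin{proof}
Every node of a network is free once the earlier linear neurons are signals. Conversely, by distributivity, any finite list of free functions is computed from the signals by one min-plus and one max-plus layer (compare \cite[Theorem 4.1]{LF}). Let $\lambda_1(x)=(0,x)$. For each step, two tropical layers output the signals and the $g_j$, and a linear layer copies the signals and appends $\sum_jc_jg_j$. Two last tropical layers give the output.
\end{proof}

We call $f$ \emph{homogeneous} if $f(tx)=tf(x)$ for all $t\ge0$.

\begin{proposition}\label{P:local}
Suppose a program computes a homogeneous function $f$ near the origin. Then a program with the same coefficients and no additions of constants computes $f$ on $\R^d$. If the first program uses no minima, neither does the second.
\end{proposition}
\begin{proof}
Replace every intermediate function $u$ by $u'(x)=\lim_{t\downarrow0}(u(tx)-u(0))/t$. This preserves linear combinations, removes added constants, and fixes $f$ and the initial signals. Moreover, $\max(u,v)'$ is $u'$, $v'$ or $\max(u',v')$, according to the order of $u(0)$ and $v(0)$. The same holds for minima.
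\end{proof}

\subsection{Tropical rational functions with bounded slopes}
\begin{definition}
For integers $d,D\ge1$, let $\F(d,D)$ consist of the continuous functions $f:\R^d\to\R$ which admit a finite list of \emph{pieces} $\ip gx+c$, with $g\in\{-D,\dots,D\}^d$ and $c\in\mathbb Q$, such that at every point $f$ equals some piece. Such a piece is \emph{active} at that point.
\end{definition}

There is no bound on the number of pieces or on the size of the constants. The class contains every tropical quotient of two tropical polynomials with rational coefficients and degree at most $D$ in each variable. Throughout the paper,
\[
H=\{a\in\Z^d:\|a\|_\infty\le2D\},
\]
and $A$ is the power of two with $2dD\le A<4dD$. Differences of slopes lie in $H$, and $\|a\|\le\|a\|_1\le A$ for $a\in H$.

\section{Building Blocks}\label{S:blocks}

\subsection{Rounding by hat functions}
\begin{definition}
Let $z\in\R$ and $0\le\theta<w$. Consider the \emph{hats} $\psi_q=(2w-|z-2qw|)_+$ for $q\in\Z$. The \emph{rounding} $\rnd(z,w,\theta)$ is twice the mean of the set $\{q:\psi_q>\theta\}$. Vectors are rounded coordinatewise with the same $\theta$.
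\end{definition}

Write $z=2qw+\xi$ with $|\xi|\le w$. Then $\psi_q\ge w$, and the only other hat which can be positive is the neighbour on the side of $\xi$, with value $|\xi|$. So the rounding is $2q+\operatorname{sign}\xi$ for $\theta<|\xi|$, and $2q$ otherwise. In particular it is an integer, and
\begin{equation}\label{E:round}
|w\,\rnd(z,w,\theta)-z|\le w,\qquad \int_0^w\rnd(z,w,\theta)\,d\theta=z.
\end{equation}

\begin{proposition}\label{P:hats}
Let $r,w$ be free functions with $|r|\le w$, let $T\ge1$ be an integer, and put $z=2^Tr$. All the hats $\psi_q$ become free after $2T+1$ neurons with at most two terms each. The coefficients are signed powers of two depending only on $T$.
\end{proposition}
\begin{proof}
Let $h_k=2^{T-k}w$ and $\psi^k_q=(h_k-|z-qh_k|)_+$. This function vanishes for $|q|>2^k$, and $\psi_q=\psi_q^{T-1}$. The three neurons $z$, $-z$ and $h_0-|z|$ make $\psi^0_{\pm1}=(\pm z)_+$ and $\psi^0_0$ free.

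Suppose that level $k$ is free. Let $e_0$ and $e_1$ be the maxima of the $\psi^k_q$ over even and odd $q$ respectively. Append the two neurons $e_0-h_{k+1}$ and $e_1-h_{k+1}$. Two hats of equal parity are never both positive, so
\[
\psi^{k+1}_{2q}=(\psi^k_q-h_{k+1})_+=\min\bigl(\psi^k_q,(e_{q\bmod2}-h_{k+1})_+\bigr).
\]
Also $\psi^{k+1}_{2q+1}=\min(\psi^k_q,\psi^k_{q+1})$. Hence level $k+1$ is free.
\end{proof}

\subsection{Averaging over the threshold}
A rounding is discontinuous, so no network computes it. However, one neuron computes the integral over $\theta$ of an arbitrary function of the roundings. We say that a number \emph{has $L$ bits} if it lies in $2^{-L}\Z\cap(-2^L,2^L)$.

\begin{proposition}\label{P:average}
Let $w$ and $\psi_j$, for $j$ in a finite set $J$, be nonnegative free functions. Suppose that at most $s$ of the $\psi_j$ are positive at any point. Let $G$ assign a number with $L$ bits to every subset of $J$. Then
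\[
x\mapsto\int_0^{w(x)}G\bigl(\{j:\psi_j(x)>\theta\}\bigr)\,d\theta
\]
is one neuron with $8L(s+1)$ terms. Its coefficients are signed powers of two depending only on $s$ and $L$.
\end{proposition}
\begin{proof}
First let $G$ take values in $\{0,1\}$. For $I\subseteq J$, put $m_I=\min(w,\min_{j\in I}\psi_j)$. Define the free functions
\[
P_k=\max_{|I|=k+1}m_I,\qquad P'_k=\max\Bigl(P_k,\max_{|I|=k,\ G(I)=1}m_I\Bigr),
\]
where an empty maximum is $0$. They satisfy $0\le P_k\le P_k'\le w$. Let $I(\theta)=\{j:\psi_j>\theta\}$. For $0\le\theta<w$, we have $\theta<m_I$ exactly when $I\subseteq I(\theta)$. Hence $P_k\le\theta<P'_k$ exactly when $|I(\theta)|=k$ and $G(I(\theta))=1$. The integral is therefore $\sum_{k=0}^s(P'_k-P_k)$.

In general, write $G=\sum_{i=-L}^{L-1}2^i(G_i^+-G_i^-)$ with $\{0,1\}$-valued $G_i^\pm$.
\end{proof}

\subsection{Dyadic projections}
An orthogonal projection involves denominators which depend on the subspace. We replace it by a dyadic projection with exactly the same kernel.

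\begin{proposition}\label{P:proj}
Let $\gamma=1/(24d)$. For every subspace $V$ spanned by vectors of $H$, there is a matrix $Q_V$ whose entries have $O(d\log(2dD))$ bits such that, for all $y\in\R^d$,
\[
y-Q_Vy\in V^\perp\qquad\text{and}\qquad\|Q_Vy\|\le(1+\gamma)\|\Pi_Vy\|.
\]
\end{proposition}
\begin{proof}
For $V=0$ take $Q_V=0$. Otherwise let $j=\dim V$. A lattice of rank $j$ containing $j$ independent vectors of norm at most $R$ has a basis of vectors of norm at most $jR$, for any norm \cite[Chapter V, Lemma 8]{Ca}. So $V\cap\Z^d$ has a basis forming the rows of a matrix $Y$ with entries bounded by $A$. All minors of $Y$ are bounded by $\Delta=(dA)^d$. The basis extends to a basis of $\Z^d$, so $YW=I$ for some integer matrix $W$.

Fix $j$ columns of $Y$ with determinant $\tau\ne0$, and call the other indices \emph{outer}. For each outer index, Cramer's rule gives an integer vector in $\ker Y$ with entry $\tau$ there and $0$ at the other outer indices. Subtract multiples of these vectors from the columns of $W$ so that their outer entries are bounded by $|\tau|$. Cramer's rule then bounds their remaining entries by $d\Delta$.

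The integer matrix $P=WY$ has norm at most $(dA)^{O(d)}$ and vanishes on $V^\perp=\ker Y$. Since $YP=Y$, the matrix $I-P$ maps into $V^\perp$. Thus $P\Pi_V=P$ and $\Pi_VP=\Pi_V$, which gives $\Pi_V=P+(I-P)\Pi_VP$. Round the entries of $\Pi_V$ to multiples of $2^{-L}$, obtaining $\widetilde\Pi$, and set
\[
Q_V=P+(I-P)\widetilde\Pi P.
\]
Then $I-Q_V$ maps into $V^\perp$. The difference $Q_V-\Pi_V=(I-P)(\widetilde\Pi-\Pi_V)P$ vanishes on $V^\perp$, and its norm is at most $\gamma$ for a suitable $L=O(d\log(2dD))$.
\end{proof}

We fix one such matrix for each $V$.

\subsection{A universal schedule}
The precision needed in a round of our algorithm will depend on the input, while a network must allot it in advance. Define sequences $R_0=(1)$ and $R_k=(R_{k-1},2^k,R_{k-1})$. Then $R_k$ has length $2^{k+1}-1$ and sum $(k+1)2^k$.

\begin{proposition}\label{P:schedule}
Every sequence of positive integers with sum at most $2^k$ is termwise at most some subsequence of $R_k$.
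\end{proposition}
\begin{proof}
The case $k=0$ is clear. If the sum is at most $2^{k-1}$, use induction. Otherwise match the middle entry $2^k$ with the first term at which the partial sum exceeds $2^{k-1}$. The terms before it and the terms after it each sum to at most $2^{k-1}$, so induction applies to both.
\end{proof}

\section{Continuous Decomposition of the Input}\label{S:decomp}
The input $x$ may be arbitrarily close to many hyperplanes $a^\perp$ with $a\in H$, at very different distances. No fixed number of digits of $x$ determines on which sides it lies. We therefore round $x$, see which signs $\ip ax$ remain undecided, and remove a component orthogonal to all the undecided vectors $a$. The residual has the same undecided values, and we round it again at its own scale. Averaging over $\theta$ makes each round continuous.

\subsection{The algorithm}
Let $k_0$ be minimal with $2^{k_0}\ge3d$, and let $S<12d$ be the length of $R_{k_0}$. Put
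\[
C_l=2A(S+1-l)\qquad(0\le l\le S).
\]
Let $B=O(\log(2dD))$ be the least integer with $2^B>48d^2C_0$, and let $T_l$ be $B$ times the $l$-th entry of $R_{k_0}$. Then
\begin{equation}\label{E:budget}
B\le T_l\le6dB,\qquad\sum_{l=1}^ST_l=O(dB\log(2d)).
\end{equation}
Finally, let $\kappa$ be the power of two with $4d\le\kappa<8d$.

\begin{algorithm}\label{A:decomp}\textbf{(Decomposition)}

\noindent\textbf{Input:} A vector $x\in\R^d$.

\noindent\textbf{Computation:} Let $r_1=x$. For $l=1,\dots,S$, let $w_l=\kappa\min_{k\le l}\|r_k\|_\infty$. For $0\le\theta<w_l$, define
\begin{align*}
p_l(\theta)&=\rnd(2^{T_l}r_l,w_l,\theta)\in\Z^d,\\
Z_l(\theta)&=\{a\in H:|\ip a{p_k(\theta)}|\le C_l\text{ for all }k\le l\},\qquad V_l(\theta)=\operatorname{span}Z_l(\theta),\\
v_l(\theta)&=2^{-T_l}(I-Q_{V_l(\theta)})\,p_l(\theta)\in V_l(\theta)^\perp.
\end{align*}
Then let $r_{l+1}=\int_0^{w_l}2^{-T_l}Q_{V_l(\theta)}\,p_l(\theta)\,d\theta$.

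\noindent\textbf{Output:} The numbers $w_l$ and the step functions $v_l$.
\end{algorithm}

Since $w_1\ge w_2\ge\cdots$, all the $p_k(\theta)$ used in round $l$ are defined. By \eqref{E:round},
\begin{equation}\label{E:step}
r_{l+1}=r_l-\int_0^{w_l}v_l(\theta)\,d\theta.
\end{equation}
If $w_l=0$, then $r_l$ and all later residuals vanish. We say that a \emph{history} $(p_1,\dots,p_l)$ \emph{occurs} at $x$ if it is produced by some $\theta\in[0,w_l)$. The vector $v_l$ is a function of the history alone.

For a fixed input $x$, we use the notation
\[
\varepsilon_l=2^{-T_l}w_l,\qquad\eta_l=\min_{k\le l}\varepsilon_k,\qquad E(t)=\operatorname{span}\{a\in H:|\ip ax|\le t\}.
\]

\begin{proposition}\label{P:decomp}
Algorithm~\ref{A:decomp} has the following properties.
\begin{enumerate}[(a)]
\item We have $\|r_l\|\le3\|r_k\|$ for $k\le l\le S+1$, and $\|r_l\|\le w_l\le8d\|r_l\|$ for $l\le S$.
\item If a history $(p_1,\dots,p_l)$ occurs at both $x$ and $x'$, then every $a\in H$ satisfies $\ip a{v_l}=0$ or $\ip ax\ip a{x'}>0$.
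\item If $w_l>0$, then $\|r_{l'}\|\le6d\,\|\Pi_{E(C_0\varepsilon_l)}x\|$ for all $l'>l$.
\end{enumerate}
\end{proposition}
\begin{proof}
We need only consider rounds with $w_l>0$. By \eqref{E:round}, $\|\varepsilon_lp_l(\theta)-r_l\|_\infty\le\varepsilon_l$. Hence
\begin{equation}\label{E:error}
|\varepsilon_l\ip a{p_l(\theta)}-\ip a{r_l}|\le A\varepsilon_l\qquad(a\in H).
\end{equation}
The vector $r_{l+1}$ is the mean of $Q_{V_l(\theta)}\varepsilon_lp_l(\theta)$ over $\theta$. So for any subspace $V$ containing all the $V_l(\theta)$,
\begin{equation}\label{E:norm}
\|r_{l+1}\|\le(1+\gamma)\bigl(\|\Pi_Vr_l\|+\sqrt d\,\varepsilon_l\bigr).
\end{equation}

For (a), the bound $w_l\le8d\|r_l\|$ is immediate. With the choice of $B$, it gives $\sqrt d\,\varepsilon_l\le\gamma\|r_l\|$. By \eqref{E:norm}, a round multiplies the norm by at most $(1+\gamma)^2$, and $(1+\gamma)^{2S}<3$. It follows that $w_l\ge\kappa\|r_l\|/(3\sqrt d)\ge\|r_l\|$.

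Before (b) and (c), we prove two facts for $a\in H$.
\begin{enumerate}[(i)]
\item If $|\ip ax|\le(C_l-A)\eta_l$, then $a\in Z_l(\theta)$ for all $\theta\in[0,w_l)$, and $\ip a{r_{l+1}}=\ip ax$.
\item Let $k\le l$ and $\theta\in[0,w_l)$. If $|\ip a{p_j(\theta)}|\le C_l$ for all $j<k$, then $\ip a{r_k}=\ip ax$. If the inequality also holds for $j=k$, then $|\ip ax|\le(C_l+A)\eta_k$.
\end{enumerate}
We prove (i) by induction on $l$. Its hypothesis implies the hypothesis for all smaller indices, so $\ip a{r_k}=\ip ax$ for every $k\le l$. Then \eqref{E:error} gives $|\ip a{p_k(\theta)}|\le C_l$. Thus $a\in Z_l(\theta)$ and $\ip a{v_l(\theta)}=0$ for all $\theta$, and \eqref{E:step} finishes the step.

We prove (ii) by induction on $k$. The first assertion is trivial for $k=1$. For $k>1$, the induction hypothesis gives
\[
|\ip ax|\le(C_l+A)\eta_{k-1}\le(C_{k-1}-A)\eta_{k-1},
\]
so the first assertion follows from (i). Under the additional hypothesis, \eqref{E:error} gives $|\ip ax|\le(C_l+A)\varepsilon_k$, and the second assertion follows.

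For (b), if $a\in Z_l$ then $\ip a{v_l}=0$. Otherwise take the first $k$ with $|\ip a{p_k}|>C_l$. Since $C_l\ge A$, (ii) and \eqref{E:error} show that $\ip ax$ is nonzero and has the sign of $\ip a{p_k}$. The same holds for $x'$.

For (c), choose $k\le l$ with $\varepsilon_k=\eta_l$, so that $\eta_k=\varepsilon_k$. Put $V=E((C_k+A)\varepsilon_k)$. By (i) and (ii), for all $\theta\in[0,w_k)$,
\[
E(A\varepsilon_k)\subseteq V_k(\theta)\subseteq V\subseteq E(C_0\varepsilon_l).
\]
Moreover $\Pi_Vr_k=\Pi_Vx$. This is trivial for $k=1$, and otherwise follows from (i) for $k-1$, since $C_k+A=C_{k-1}-A$.

If $E(A\varepsilon_k)=V$, then every $\theta$ uses the same matrix $Q_V$. The rounding errors cancel exactly, so $r_{k+1}=Q_Vr_k$ and $\|r_{k+1}\|\le(1+\gamma)\|\Pi_Vx\|$. Otherwise some $a\in H\cap V$ has $|\ip ax|>A\varepsilon_k$, which forces $\varepsilon_k<\|\Pi_Vx\|$, and we apply \eqref{E:norm}. In both cases
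\[
\|r_{k+1}\|\le(1+\gamma)(1+\sqrt d)\|\Pi_Vx\|.
\]
The factor $1+\gamma$ and the growth in the remaining rounds together contribute less than $3$. Since $3(1+\sqrt d)\le6d$, this proves (c).
\end{proof}

\subsection{Exact termination}
A single round may need about $dB$ bits of precision, and there may be $d$ essential rounds. The next proof shows that all of these rounds together still need only $O(dB)$ bits, because a nonzero integer determinant is at least $1$ in absolute value.

\begin{theorem}\label{T:terminate}
For every $x\in\R^d$ we have $r_{S+1}=0$. Consequently,
\[
x=\sum_{l=1}^S\int_0^{w_l}v_l(\theta)\,d\theta.
\]
\end{theorem}
\begin{proof}
Let $U_0=0$. For $j=1,\dots,d$, choose $a_j\in H\setminus U_{j-1}$ minimizing $|\ip{a_j}x|$, and let $U_j=\operatorname{span}(a_1,\dots,a_j)$. Put
\[
\rho_j=|\ip{a_j}x|,\qquad\sigma_j=\|\Pi_{U_j}x\|,\qquad a_j^*=a_j-\Pi_{U_{j-1}}a_j.
\]
Then $\sigma_0=0$, $\sigma_d=\|x\|$, and $E(t)\subseteq U_{j-1}$ whenever $t<\rho_j$.

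We have $\|a_j^*\|\le A$ and $|\ip{a_j^*}x|\le\rho_j+A\sigma_{j-1}$. With $\nu_j=\log(3A/\|a_j^*\|)>0$, this gives
\begin{equation}\label{E:gs}
\sigma_j\le\sigma_{j-1}+\frac{|\ip{a_j^*}x|}{\|a_j^*\|}\le2^{\nu_j}\max(\rho_j,\sigma_{j-1}).
\end{equation}
Since $\prod_j\|a_j^*\|=|\det(a_1,\dots,a_d)|\ge1$, we also have $\sum_j\nu_j\le d\log(3A)\le dB$.

For an index $j$ with $\sigma_j>0$, define its \emph{successor} to be the largest $i<j$ with $\sigma_i\le\rho_{i+1}$. It exists because $i=0$ qualifies. Let $\nu=\nu_{i+1}+\cdots+\nu_j$. Iterating \eqref{E:gs} gives $\sigma_j\le2^\nu\rho_{i+1}$, and in particular $\rho_{i+1}>0$. Call $1+\lceil\nu/B\rceil$ the \emph{price} of the step from $j$ to $i$.

Suppose that $\|r_l\|\le6d\sigma_j$ and that $T_l/B$ is at least this price. We claim that $\|r_{l'}\|\le6d\sigma_i$ for all $l'>l$. This is clear if $w_l=0$. Otherwise
\[
C_0\varepsilon_l\le48d^2C_0\,2^{-T_l}\sigma_j\le48d^2C_0\,2^{-B}\rho_{i+1}<\rho_{i+1}.
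\]
So $E(C_0\varepsilon_l)\subseteq U_i$, and the claim follows from Proposition~\ref{P:decomp}(c).

Start at $j=d$ and take successors until $\sigma_j=0$. There are at most $d$ steps, and their prices sum to at most $2d+\sum_j\nu_j/B\le3d$. By Proposition~\ref{P:schedule}, the steps can be assigned to increasing rounds $l$ in which $T_l/B$ is at least the price. Initially $\|r_l\|\le3\sigma_d$ for all $l$, by Proposition~\ref{P:decomp}(a). Applying the claim to each step in turn gives $r_{S+1}=0$. Summing \eqref{E:step} gives the formula.
\end{proof}

\subsection{The cost of the algorithm}
\begin{proposition}\label{P:cost}
There is a program with $O(d^2B\log(2d))$ neurons and $O(d^5B)$ multiplications after which all the $w_l$, and all the hats defining the $p_l$, are free. Its coefficients are signed powers of two depending only on $d$ and $D$.
\end{proposition}
\begin{proof}
Suppose that the coordinates of $r_l$ are signals. The $2d$ coordinates of $\pm\kappa r_l$, appended as neurons, make $w_l$ free. Since $\|r_l\|_\infty\le w_l$, Proposition~\ref{P:hats} provides the hats of round $l$ with $d(2T_l+1)$ neurons.

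The history at $\theta$ is determined by which hats of rounds $1,\dots,l$ exceed $\theta$. At most $2dS=O(d^2)$ of these hats are positive at any point. Each coordinate of $2^{-T_l}Q_{V_l}p_l$ is a function of the history with $O(dB)$ bits; we extend it by $0$ to sets of hats which never occur. By Proposition~\ref{P:average}, $r_{l+1}$ costs $d$ neurons with $O(d^3B)$ terms each. Now sum over the $S<12d$ rounds and use \eqref{E:budget}.
\end{proof}

\section{Universal Exact Representation}\label{S:universal}

\subsection{Fixed linear layers represent all of $\F(d,D)$}
\begin{theorem}\label{T:main}
For all $d,D\ge1$ there is a sequence of linear layers with
\[
O\bigl(d^2\log(2d)\log(2dD)\bigr)\text{ linear neurons}\quad\text{and}\quad O\bigl(d^5\log(2dD)\bigr)\text{ multiplications},
\]
whose nonzero entries are signed powers of two, with the following property. For every $f\in\F(d,D)$ and every bounded $X\subseteq\R^d$, some MMP-NN with these linear layers equals $f$ on $X$. If $f$ is homogeneous, one may take $X=\R^d$.
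\end{theorem}
\begin{proof}
By Propositions~\ref{P:program} and~\ref{P:local}, it suffices to treat bounded $X$ by a program whose coefficients depend only on $d$ and $D$. Let $\mathcal H$ be the finite set of differences of two pieces of $f$ with distinct slopes. Each $\varphi\in\mathcal H$ is affine, with slope $a_\varphi\in H$ and rational constant term.

\smallskip\noindent\emph{Step 1: removing the constant terms.}
Choose $\delta>0$ such that:
\begin{enumerate}[(i)]
\item the constant terms of all pieces lie in $\delta\Z$;
\item if the members of a subset of $\mathcal H$ are all bounded in absolute value by $3A\delta$ at one point, then they have a common zero in $\delta\Z^d$.
\end{enumerate}
The reciprocal of a large factorial will do. Indeed, a subset without a common zero has a linear combination identically equal to $1$, so it cannot satisfy the hypothesis of (ii) for small $\delta$. Every other subset has a rational common zero.

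Let $w_0=\delta$ and $p_0(\theta)=\rnd(x,\delta,\theta)$. Only finitely many of the corresponding hats are nonzero on $X$. Since $\delta$ is a constant, they are free once the $-x_i$ are signals.

For $p\in\Z^d$, let $\mathcal H_p=\{\varphi\in\mathcal H:|\varphi(\delta p)|\le3A\delta\}$. Let $V$ be the span of the slopes of its members, and let $\delta p'$ be a common zero of them with $p'\in\Z^d$. Define
\[
u(p)=Q_V(p-p'),\qquad v_0(p)=p-u(p).
\]
Since $v_0(p)-p'\in V^\perp$, the point $\delta v_0(p)$ is a common zero of $\mathcal H_p$.

We claim that $\|u(p)\|\le\Gamma:=6(dA)^d$. If $V\ne0$, choose a basis of $V$ among these slopes as the rows of a matrix $Y$. The entries of $Y(p-p')$ are bounded by $3A$. The singular values of $Y$ are at most $\sqrt dA$, and their product is at least $1$. Hence $\|\Pi_V(p-p')\|\le3(\sqrt dA)^d$, which proves the claim.

Let $\mu$ be the least power of two with $\mu\ge\kappa\Gamma$, and put
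\[
z(x)=\mu^{-1}\int_0^\delta u(p_0(\theta))\,d\theta.
\]
The coordinates of $\mu^{-1}u(p)$ have $O(dB)$ bits, so Proposition~\ref{P:average} computes $z$ with $d$ neurons. Run Algorithm~\ref{A:decomp} on the input $z$. Then $w_1\le w_0$, and \eqref{E:round} and Theorem~\ref{T:terminate} give
\begin{equation}\label{E:x}
x=\int_0^\delta v_0(p_0(\theta))\,d\theta+\mu z,\qquad z=\sum_{l=1}^S\int_0^{w_l}v_l(\theta)\,d\theta.
\end{equation}
From now on, histories begin with $p_0$.

\smallskip\noindent\emph{Step 2: a history determines its contribution to $f$.}
Suppose that $(p_0,\dots,p_l)$ occurs at both $x,x'\in X$, and that $\varphi\in\mathcal H$ vanishes somewhere on the segment $[x,x']$. We claim that
\begin{equation}\label{E:cross}
\varphi(\delta v_0(p_0))=0,\qquad\text{and}\qquad\ip{a_\varphi}{v_l}=0\ \text{ if }l\ge1.
\end{equation}
The segment lies within $\ell_\infty$-distance $\delta$ of $\delta p_0$, so $|\varphi(\delta p_0)|\le A\delta$. Any initial rounding $p$ occurring at $x$ or $x'$ has $\|p-p_0\|_\infty\le2$, so $\varphi\in\mathcal H_p$. This proves the first assertion. It also shows, by \eqref{E:x}, that $x-\mu z(x)$ is an average of zeros of $\varphi$. Thus $\varphi(x)=\mu\ip{a_\varphi}{z(x)}$, and likewise at $x'$. Since $\varphi(x)\varphi(x')\le0$, Proposition~\ref{P:decomp}(b) proves the second assertion.

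The sets on which the pieces are active form a finite closed cover of the connected segment $[x,x']$. So any piece active at $x$ is joined to any piece active at $x'$ by a chain of pieces in which consecutive members agree at a point of the segment. Each consecutive difference is zero or satisfies \eqref{E:cross}. It follows that the numbers
\[
G_0(p_0)=\ip g{v_0(p_0)}+c/\delta,\qquad G_l(p_0,\dots,p_l)=\mu\ip g{v_l}\quad(l\ge1)
\]
are well defined, where $\ip g\cdot+c$ is any piece active at any point of $X$ at which the history occurs. Applying a piece active at $x$ to \eqref{E:x} gives
\begin{equation}\label{E:f}
f(x)=\sum_{l=0}^S\int_0^{w_l}G_l(p_0(\theta),\dots,p_l(\theta))\,d\theta\qquad(x\in X).
\end{equation}
For $l\ge1$, the values of $G_l$ have $O(dB)$ bits. By Proposition~\ref{P:average}, each of these integrals is one neuron with $O(d^3B)$ terms.

\smallskip\noindent\emph{Step 3: the term $l=0$.}
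The values of $G_0$ have $O(dB)$ binary digits after the point, but may be arbitrarily large. We reduce them modulo a power of two and let the tropical layers restore the missing constants.

The function $f$ is $A$-Lipschitz for $\|\cdot\|_\infty$. If $p_0$ occurs at $x$, then $|G_0(p_0)-f(x)/\delta|\le A(\Gamma+1)$. For $q\in\Z^d$, put
\[
X_q=\{x\in X:\|x-\delta q\|_\infty\le2\delta\}.
\]
All values of $G_0$ arising on $X_q$ lie within $A(\Gamma+3)$ of $f(\delta q)/\delta$.

Let $\Lambda$ be the least power of two exceeding $4A(\Gamma+3)$. For $j=0,1$, define $f_j$ by the right side of \eqref{E:f}, with $G_0$ replaced by its shifted remainder $(G_0+j\Lambda/2)\bmod\Lambda\in[0,\Lambda)$. These remainders have $O(dB)$ bits, so $f_0$ and $f_1$ cost four more neurons with $O(d^3B)$ terms each. An interval of length less than $\Lambda/2$ avoids $\Lambda\Z$ or $\Lambda\Z+\Lambda/2$. Hence for each $q$ there are $j(q)\in\{0,1\}$ and a constant $c_q$ with
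\[
f=f_{j(q)}+c_q\quad\text{on }X_q.
\]

We glue these formulas with pyramids, as in \cite{LF}. After the $2d$ neurons $\pm4Ax_i$, the functions
\[
\pi_q(x)=f(\delta q)+5A\delta-4A\|x-\delta q\|_\infty
\]
are free. By the Lipschitz bound, $\pi_q(x)\ge f(x)$ when $\|x-\delta q\|_\infty\le\delta$, and $\pi_q(x)\le f(x)$ when $\|x-\delta q\|_\infty\ge2\delta$. Therefore
\[
f=\max_q\min\bigl(f_{j(q)}+c_q,\ \pi_q\bigr)\quad\text{on }X,
\]
where $q$ ranges over the finitely many points with $X_q\ne\emptyset$. So $f$ is free.

Besides the program of Proposition~\ref{P:cost}, we have used $O(d)$ neurons and $O(d^4B)$ multiplications. In every application of Proposition~\ref{P:average}, the parameters $s$ and $L$ depend only on $d$ and $D$. The same is therefore true of all coefficients.
\end{proof}

\subsection{Cutting down multiplications in three settings}
\begin{corollary}\label{C:app}
In each of the following cases, the linear layers depend only on the numerical parameters.
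\begin{enumerate}[(a)]
\item Consider a ReLU network $\R^d\to\R$ with $L$ affine layers, widths at most $W\ge\max(d,2)$, integer weights bounded by $2^b$, and rational biases. On any bounded region it equals an MMP-NN with $O(d^5L(b+\log W))$ multiplications.
\item For any nonempty $P\subseteq\{0,1\}^d$, the function $\min_{a\in P}\ip ax$ is computed on $\R^d$ with $O(d^2\log^2(2d))$ linear neurons and $O(d^5\log(2d))$ multiplications. This includes the travelling salesman problem with $d$ edges.
\item Let $0<\epsilon<1$, and let $F\in C^1([0,1]^d)$ satisfy $\|\nabla F\|_\infty\le1$. There are MMP-NNs $\Phi$ with $O(d^5\log(2d/\epsilon))$ multiplications which are arbitrarily close to $F$ uniformly and satisfy $\|\nabla\Phi-\nabla F\|_\infty\le\epsilon$ almost everywhere.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), take $D=(2^bW)^L$. For (b), take $D=1$.

For (c), let $D$ be the least power of two with $D\ge2/\epsilon$. On a grid of small mesh $h$, with $1/h$ an integer, round the values of $F$ to the nearest multiples of $h/D$. Interpolate linearly on the standard triangulation of each grid cube by the order of the coordinates. Each partial derivative of the interpolant $\Phi$ is a difference quotient along a grid edge. It is thus a multiple of $1/D$, bounded by $1+1/D$, and within $1/D+o(1)$ of the corresponding derivative of $F$ as $h\to0$. Extend $\Phi$ to $\R^d$ by clamping each coordinate to $[0,1]$. Then $D\Phi\in\F(d,D+1)$. Apply Theorem~\ref{T:main} and divide by $D$.
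\end{proof}

\begin{remark}
For $F=\|x\|^2/2$, a Type II network meeting the gradient condition in (c) needs at least $(2\epsilon)^{-d}$ rows. Each row can serve as the gradient only on a set of volume at most $(2\epsilon)^d$.
\end{remark}

\section{Lower Bounds}\label{S:lower}
The bounds in this section allow arbitrary real weights depending on the target, arbitrary depth, and tropical layers of any size.

\begin{theorem}\label{T:lower}
Let $d\ge2$, and suppose that $N=d^2\log(2D+1)$ exceeds a sufficiently large absolute constant. The following hold for exact computation on any neighbourhood of the origin.
\begin{enumerate}[(a)]
\item The function $f_*(x)=\min\{|\ip ax|:0\ne a\in\{-D,\dots,D\}^d\}$, which lies in $\F(d,D)$, needs at least $N/(5\log N)$ linear neurons.
\item Some homogeneous $f\in\F(d,D)$ needs at least $N/5$ multiplications.
\item Some homogeneous $f\in\F(d,D)$ needs at least $2^{N/9}$ multiplications in every Type I network.
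\end{enumerate}
\end{theorem}
\begin{proof}
By Propositions~\ref{P:program} and~\ref{P:local}, we may consider programs without added constants which compute the target on $\R^d$. Once the order of the signals, including ties, is fixed, each free function then equals a fixed signal.

Call the components of $\{f_*>0\}$ \emph{chambers}. There are at least
\[
M=(2D+1)^{d(d-1)/2}\ge2^{N/4}
\]
of them. To see this, choose in each chamber of dimension $j$ a point $y$ with rationally independent coordinates. In dimension $j+1$, the hyperplanes with last coefficient $1$ cut the line $\{y\}\times\R$ in $(2D+1)^j$ distinct points. So this line meets at least $(2D+1)^j$ chambers. Lines over different chambers meet different chambers, and the bound follows by induction.

For (a), consider a program with $n$ neurons, and so with $k=n+d+1$ signals. By induction over the steps, the set of inputs giving a prescribed order of the signals is convex, and all signals are linear on it. Thus $\R^d$ is covered by at most $k^k$ convex sets on which $f_*$ is linear. None of them meets two chambers, because $f_*$ vanishes somewhere between two such points. Hence $k\log k\ge N/4$. Since $d\le\sqrt N$, this proves (a).

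For (b) and (c), fix $M$ chambers and a test point in each. For a set $\mathcal C$ of these chambers, let
\[
f_{\mathcal C}(x)=\max\Bigl(0,\ \max_{C\in\mathcal C}\ \min\bigl\{\ip ax:a\in\{-D,\dots,D\}^d,\ \ip a\cdot>0\text{ on }C\bigr\}\Bigr).
\]
This homogeneous member of $\F(d,D)$ is positive exactly on the chambers in $\mathcal C$. These functions therefore give $2^M$ different sign patterns on the test points.

Suppose that each of them has a program with $m$ terms, padding with zero coefficients if necessary, and put $k=m+d+1$. The \emph{shape} of a program consists of the division of its terms into neurons and of its $m+1$ free expressions, including the output. A min-max expression in $k$ arguments is determined by its restriction to $\{0,1\}^k$, and an expression using only maxima is determined by a subset of the arguments. So there are at most $2^{m+(m+1)t}$ shapes, where $t=2^k$ in general and $t=k$ for Type I.

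Fix a shape and regard the $m$ coefficients as variables. We use the following form of Warren's theorem \cite{Wa,PR}: $s\ge m$ real polynomials of degree at most $e$ in $m$ variables take at most $(c_0es/m)^m$ sign patterns in $\{-,0,+\}^s$, where $c_0$ is an absolute constant.

Given the order of the earlier signals at every test point, the values of the next signal at the test points are fixed polynomials of degree at most $m$. Its position in these orders is decided by the signs of at most $Mk$ polynomials, which leaves at most $(c_0Mk)^m$ possibilities. There are at most $m$ neurons, and the final orders determine the signs of the output because $0$ is a signal. Taking logarithms, we obtain
\[
M\le m+(m+1)t+m^2\log(c_0Mk).
\]
Recall that $M\ge2^{N/4}$ and $d\le\sqrt N$. For large $N$, the inequality fails if $t=2^k$ and $m\le N/5$. It also fails if $t=k$ and $m\le2^{N/9}$.
\end{proof}

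\begin{remark}
Theorems~\ref{T:main} and~\ref{T:lower} place the optimal number of linear neurons between $\Omega(N/\log N)$ and $O(N\log^2(2d))$, whether the linear layers are fixed or chosen for each target. For multiplications, the dependence on $D$ is optimal, while the exponent of $d$ remains open between $2$ and $5$. Our tropical layers are in general exponentially large or larger. The theorems concern representation, and make no claim about total running time or about training.
\end{remark}

\end{document}
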